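\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Linear Convergence of a Single-loop Algorithm for Bilevel Optimization\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop algorithms for bilevel optimization take one lower-level step per upper-level step. Li, Pu, Chen and Wu used the small-gain theorem to prove that such an algorithm converges linearly in the strongly-convex-strongly-convex (SC-SC) setting. This paper gives a short, elementary proof of their theorem. Each of the two errors undergoes an exact gradient step followed by a perturbation, and the triangle inequality shows that a weighted maximum of the errors contracts at every iteration. No multipliers, loop transformations or transfer functions are needed. The proof covers the original assumptions and all the original step sizes. It also yields a larger step-size region, explicit constants, and the better rate $1-\frac12\min\{\alpha\mu_f,\beta\mu_g\}$, where $\alpha,\beta$ are the step sizes and $\mu_f,\mu_g$ are the strong convexity constants.
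\end{abstract}

\section{Introduction}
\label{sec:introduction}
Bilevel optimization models tasks, such as hyper-parameter tuning and incentive design, in which a decision is judged through the solution of a second optimization problem. With upper-level variable $\omega\in\mathbb R^m$ and lower-level variable $v\in\mathbb R^n$, the problem reads
\begin{equation}\label{equ:problem}
\min_{\omega}\ f(\omega,v)\qquad\text{subject to}\qquad v\in\mathop{\arg\min}_{v'}\ g(\omega,v').
\end{equation}

Double-loop algorithms \citep{ghadimi2018} solve the lower-level problem to a prescribed accuracy before each update of $\omega$. Single-loop algorithms \citep{chen2022,hong2023} move both variables together, so their analysis must follow a lower-level minimizer that keeps shifting. Among linear convergence results for single-loop methods, \citet{suonpera2022} prove a local one, and \citet{dagreou2022} prove one for a variance-reduced method under a Polyak--{\L}ojasiewicz condition. \citet[Theorem~3]{li2024} prove global linear convergence of the basic deterministic algorithm in the SC-SC setting, with explicit step sizes and rate, and without a bounded-gradient assumption. Their proof combines four quadratic inequalities using four multipliers, transforms the resulting feedback loop, and computes two $\mathcal H_\infty$ norms. It then applies the small-gain theorem and a result converting input-output stability into exponential stability. We know of no other proof of this theorem with its stated step sizes and rate.

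In this paper, the theorem is proved by bounding one iteration directly. The closest earlier argument is that of \citet{du2019} for the primal-dual gradient method on saddle-point problems with bilinear coupling. We take from them the idea of comparing with an exact gradient step while keeping the distances unsquared. Their Propositions~3.2--3.4 are the prototypes of the estimates in Lemma~\ref{lemma:contraction}. They finish by combining their recursions into a weighted sum for one particular pair of step sizes. We use a weighted maximum, a classical device for block iterations \citep{bertsekas1989}, so that each error is checked separately in one line and no combination step remains. Contraction arguments for general systems with two time scales are developed by \citet{cothren2023} in continuous time and by \citet{carnevale2026} in discrete time.

\begin{table}[t]
\centering
\caption{Two analyses of algorithm \eqref{equ:update} under the same assumptions. The constants are defined in Section~\ref{subsec:assumptions}. The step-size region in the second row contains the one in the first.}
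\label{tab:comparison}
\medskip
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccc}
\hline
Analysis & Bound on $\alpha$ & Bound on $\beta$ & Coupling condition & Rate\\\hline
\citet{li2024} & $\min\{\frac{\mu_f}{8\Lambda},\frac1{24\mu_f}\}$ & $\min\{\frac{\mu_g}{8L_g^2},\frac1{4\mu_g}\}$ & $\frac{\alpha}{\beta^2}<\frac{2\mu_f\mu_g^2}{81\kappa^2H_v^2}$ & right side of \eqref{equ:old_rate}\\
Theorem~\ref{theorem:main} & $\frac1{L_f}$ & $\frac1{L_g}$ & $\frac\alpha\beta\le\frac{\mu_f\mu_g}{6\kappa H_vL_f}$ & $1-\frac12\min\{\alpha\mu_f,\beta\mu_g\}$\\\hline
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Main contributions}: First, we give a self-contained proof of the full theorem of \citet{li2024}. Its core, Lemma~\ref{lemma:contraction}, takes a few lines and rests on two standard facts, both proved here. Second, the same proof strengthens the theorem (Table~\ref{tab:comparison}). In particular, $\alpha$ may be proportional to $\beta$ rather than to $\beta^2$.

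\medskip\noindent
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A differentiable function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz, and $\mu$-strongly convex if $h-\frac\mu2\|\cdot\|^2$ is convex. If both hold, then $\mu\le L$. The matrices $\nabla^2_{vv}g\in\mathbb R^{n\times n}$ and $\nabla^2_{\omega v}g\in\mathbb R^{m\times n}$ are blocks of the Hessian of $g$.

\section{Preliminary}
\subsection{The Single-loop Algorithm}
As in \citet{li2024}, let $f$ be of class $C^1$, let $g$ be of class $C^2$, and let $g(\omega,\cdot)$ be strongly convex. Denote its minimizer by $v_*(\omega)$, and put $f_*(\omega):=f(\omega,v_*(\omega))$. The implicit function theorem, applied to $\nabla_vg(\omega,v_*(\omega))=0$, shows that $v_*$ is $C^1$ with transposed Jacobian
\begin{equation}\label{equ:implicit}
\nabla v_*(\omega)=-\nabla^2_{\omega v}g(\omega,v_*(\omega))\,[\nabla^2_{vv}g(\omega,v_*(\omega))]^{-1}.
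\end{equation}
The chain rule then gives $\nabla f_*(\omega)=\tilde\nabla f(\omega,v_*(\omega))$, where
\[
\tilde\nabla f(\omega,v):=\nabla_\omega f(\omega,v)-\nabla^2_{\omega v}g(\omega,v)\,[\nabla^2_{vv}g(\omega,v)]^{-1}\nabla_vf(\omega,v).
\]
The algorithm uses the current iterate $v_k$ in place of $v_*(\omega_k)$. With step sizes $\alpha,\beta>0$, it is
\begin{equation}\label{equ:update}
\omega_{k+1}=\omega_k-\alpha\tilde\nabla f(\omega_k,v_k),\qquad
v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k).
\end{equation}

\subsection{Assumptions}
\label{subsec:assumptions}
The three assumptions of \citet{li2024} are in force throughout, with all constants positive.

\begin{assumption}\label{ass:lower}
For every $\omega$, the function $g(\omega,\cdot)$ is $\mu_g$-strongly convex and $L_g$-smooth.
\end{assumption}

\begin{assumption}\label{ass:upper}
The function $f_*$ is $\mu_f$-strongly convex. The map $\tilde\nabla f$ is $H_\omega$-Lipschitz in $\omega$ for each $v$, and $H_v$-Lipschitz in $v$ for each $\omega$.
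\end{assumption}

\begin{assumption}\label{ass:mixed}
The bound $\|\nabla^2_{\omega v}g\|\le H$ holds everywhere.
\end{assumption}

\begin{remark}\label{remark:convention}
\citet{li2024} accompany the words ``$\mu$-strongly convex'' with the inequality $\langle\nabla h(z),z'-z\rangle\le-\frac\mu2\|z-z'\|^2$ for all $z,z'$. No function satisfies this for all pairs, as one sees by replacing $z'$ with $2z-z'$. They apply it only when $z'$ is the minimizer, where it follows from the usual definition, which we adopt. Remark~\ref{remark:onepoint} shows that the proof also recovers their theorem from just the inequalities they apply.
\end{remark}

Let $\omega^*$ be the minimizer of $f_*$, and set
\[
\kappa:=H/\mu_g,\qquad L_f:=H_\omega+\kappa H_v,\qquad \Lambda:=H_\omega^2+2\kappa^2H_v^2 .
\]
The first standard fact concerns regularity; compare \citet{ghadimi2018}.

\begin{lemma}\label{lemma:lipschitz}
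The map $v_*$ is $\kappa$-Lipschitz, and $f_*$ is $L_f$-smooth.
\end{lemma}
\begin{proof}
By \eqref{equ:implicit} and Assumptions~\ref{ass:lower} and~\ref{ass:mixed}, $\|\nabla v_*\|\le H/\mu_g$. Hence, by Assumption~\ref{ass:upper}, the map $\nabla f_*=\tilde\nabla f(\cdot,v_*(\cdot))$ is $(H_\omega+\kappa H_v)$-Lipschitz.
\end{proof}

\section{Main Results}
Section~\ref{subsec:system} writes the algorithm as two perturbed gradient steps. Section~\ref{subsec:contraction} shows that each perturbation uses up at most half of the corresponding contraction. Section~\ref{subsec:together} deduces the theorem.

\subsection{The Dynamical System}
\label{subsec:system}
We use the same two errors as \citet{li2024}, together with the error in the gradient:
\[
x_k:=\omega_k-\omega^*,\qquad y_k:=v_k-v_*(\omega_k),\qquad
\varepsilon_k:=\tilde\nabla f(\omega_k,v_k)-\nabla f_*(\omega_k).
\]
In these variables, \eqref{equ:update} becomes
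\begin{equation}\label{equ:errors}
\begin{aligned}
x_{k+1}&=\big[x_k-\alpha\nabla f_*(\omega_k)\big]-\alpha\varepsilon_k,\\
y_{k+1}&=\big[y_k-\beta\nabla_vg(\omega_k,v_k)\big]-\big(v_*(\omega_{k+1})-v_*(\omega_k)\big).
\end{aligned}
\end{equation}
The square brackets are the errors left by exact gradient steps on $f_*$ and on $g(\omega_k,\cdot)$. The second standard fact bounds both.

\begin{lemma}\label{lemma:gradient}
Let $h$ be $\mu$-strongly convex and $L$-smooth, with minimizer $z^*$. If $0<t\le1/L$, then $\|z-z^*-t\nabla h(z)\|\le(1-t\mu)\|z-z^*\|$ for all $z$.
\end{lemma}
\begin{proof}
The map $z\mapsto z-t\nabla h(z)$ fixes $z^*$, so it suffices to show that it is $(1-t\mu)$-Lipschitz. If $h$ is $C^2$, this holds because the Jacobian $I-t\nabla^2h$ is symmetric with eigenvalues in $[0,1-t\mu]$. In general, mollify $h$. This preserves $\mu$ and $L$, and the gradients converge pointwise, so the Lipschitz bound passes to the limit.
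\end{proof}

\subsection{Contraction of the Weighted Error}
\label{subsec:contraction}
Define
\[
V_k:=\max\{\|x_k\|,\ \gamma\|y_k\|\},\qquad \gamma:=2H_v/\mu_f .
\]

\begin{lemma}\label{lemma:contraction}
Suppose that
\begin{equation}\label{equ:steps}
\alpha\le\frac1{L_f},\qquad \beta\le\frac1{L_g},\qquad 6\alpha\kappa H_vL_f\le\beta\mu_f\mu_g .
\end{equation}
Then $V_{k+1}\le\rho V_k$ for all $k$, where $\rho:=1-\frac12\min\{\alpha\mu_f,\beta\mu_g\}\in(0,1)$.
\end{lemma}
\begin{proof}
Assumption~\ref{ass:upper} gives $\|\varepsilon_k\|\le H_v\|y_k\|\le\frac12\mu_fV_k$. Since $f_*$ is $L_f$-smooth, $\nabla f_*(\omega^*)=0$ and $\mu_f\le L_f$, it follows that
\[
\|\omega_{k+1}-\omega_k\|\le\alpha\big(L_f\|x_k\|+\|\varepsilon_k\|\big)\le\tfrac32\alpha L_fV_k .
\]
Now apply the triangle inequality to \eqref{equ:errors}, using Lemmas~\ref{lemma:lipschitz} and~\ref{lemma:gradient}:
\begin{align*}
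\|x_{k+1}\|&\le(1-\alpha\mu_f)V_k+\tfrac12\alpha\mu_fV_k=\big(1-\tfrac12\alpha\mu_f\big)V_k,\\
\gamma\|y_{k+1}\|&\le(1-\beta\mu_g)V_k+\gamma\kappa\cdot\tfrac32\alpha L_fV_k\le\big(1-\tfrac12\beta\mu_g\big)V_k .
\end{align*}
The last inequality is the third condition in \eqref{equ:steps}.
\end{proof}

\subsection{Putting Things Together}
\label{subsec:together}
It remains to iterate Lemma~\ref{lemma:contraction} and compare constants. Parts (a) and (b) below together contain Theorem~3 of \citet{li2024}, whose hypothesis is \eqref{equ:old_steps} and whose rate bound is \eqref{equ:old_rate}.

\begin{theorem}\label{theorem:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:mixed} hold, and let $\rho=1-\frac12\min\{\alpha\mu_f,\beta\mu_g\}$.

\smallskip\noindent
\textup{(a)} Under \eqref{equ:steps}, for every initial point and every $k\ge0$, the iterates of \eqref{equ:update} satisfy
\begin{align*}
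\|\omega_k-\omega^*\|&\le c_\omega\rho^k\big(\|\omega_0-\omega^*\|+\|v_0-v_*(\omega_0)\|\big),\\
\|v_k-v_*(\omega^*)\|&\le c_v\rho^k\big(\|\omega_0-\omega^*\|+\|v_0-v_*(\omega_0)\|\big),
\end{align*}
with $c_\omega=\max\{1,\gamma\}$ and $c_v=(\gamma^{-1}+\kappa)c_\omega$.

\smallskip\noindent
\textup{(b)} Condition \eqref{equ:steps} holds whenever
\begin{equation}\label{equ:old_steps}
\alpha<\min\Big\{\frac{\mu_f}{8\Lambda},\frac1{24\mu_f}\Big\},\qquad
\beta<\min\Big\{\frac{\mu_g}{8L_g^2},\frac1{4\mu_g}\Big\},\qquad
\frac{\alpha}{\beta^2}<\frac{2\mu_f\mu_g^4}{81H_v^2H^2},
\end{equation}
and in that case
\begin{equation}\label{equ:old_rate}
\rho\le\max\left\{\sqrt{1-\frac{3\mu_f\alpha}{4}\Big(1-\frac{8\Lambda\alpha}{\mu_f}\Big)},\ \sqrt{1-\frac{\mu_g\beta}{2}\big(1-4L_g^2\beta\big)}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lemma:contraction} gives $V_k\le\rho^kV_0\le c_\omega\rho^k(\|x_0\|+\|y_0\|)$. Both bounds follow, because $\|x_k\|\le V_k$ and $\|v_k-v_*(\omega^*)\|\le\|y_k\|+\kappa\|x_k\|\le(\gamma^{-1}+\kappa)V_k$.

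(b) The Cauchy--Schwarz inequality gives $L_f^2\le\frac32\Lambda$. Therefore \eqref{equ:old_steps} implies
\begin{equation}\label{equ:three}
\alpha L_f^2<\tfrac3{16}\mu_f,\qquad \beta L_g^2<\tfrac18\mu_g,\qquad \alpha\kappa^2H_v^2<\tfrac2{81}\mu_f(\beta\mu_g)^2 .
\end{equation}
Since $\mu_f\le L_f$ and $\mu_g\le L_g$, the first two inequalities give $\alpha L_f<1$ and $\beta L_g<1$. Multiplying the first by the third and taking square roots gives
\begin{equation}\label{equ:product}
\alpha\kappa H_vL_f<\frac{\beta\mu_f\mu_g}{\sqrt{216}}<\frac{\beta\mu_f\mu_g}{14}.
\end{equation}
Thus \eqref{equ:steps} holds. Finally, $(1-\frac t2)^2\le1-\frac34t$ for $t\in[0,1]$, so
\[
\rho^2\le\max\big\{1-\tfrac34\alpha\mu_f,\ 1-\tfrac34\beta\mu_g\big\}.
\]
Each entry is smaller than the corresponding radicand in \eqref{equ:old_rate}.\footnote{We state \eqref{equ:old_rate} as printed in \citet{li2024}. The calculation in their proof produces $4L_g^2\beta/\mu_g$ in place of $4L_g^2\beta$. In either version the second radicand exceeds $1-\frac12\beta\mu_g$, so both are covered.}
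\end{proof}

Some restriction on $\alpha/\beta$ is necessary. The scalar functions $f=v^2-\frac12\omega^2$ and $g=\frac12(v-\omega)^2$ satisfy the assumptions, with $f_*=\frac12\omega^2$ and $\tilde\nabla f=2v-\omega$. For them, \eqref{equ:update} is a linear map with determinant $1+\alpha-\beta+\alpha\beta$. It is therefore unstable whenever $\alpha\ge\beta$, however small the steps are.

The proof above is complete as it stands. The following remark only settles the question of conventions raised in Remark~\ref{remark:convention}.

\begin{remark}\label{remark:onepoint}
At the lower level, \citet{li2024} also use the bound $\|[\nabla^2_{vv}g]^{-1}\|\le1/\mu_g$. This forces the usual strong convexity, since the eigenvalues of $\nabla^2_{vv}g$ vary continuously, avoid $(-\mu_g,\mu_g)$, and are nonnegative at the minimizer.

At the upper level, they use only $\langle\nabla f_*(\omega),\omega-\omega^*\rangle\ge\frac{\mu_f}2\|\omega-\omega^*\|^2$. Assume this in place of strong convexity of $f_*$, and assume \eqref{equ:old_steps}. Then $\mu_f\le2L_f$, and \eqref{equ:three} and \eqref{equ:product} still hold. Expanding the square gives
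\[
\|x_k-\alpha\nabla f_*(\omega_k)\|\le q\|x_k\|,\qquad q:=(1-\alpha\mu_f+\alpha^2L_f^2)^{1/2}\le1 .
\]
Repeat the proof of Lemma~\ref{lemma:contraction} with $\gamma=8H_v/\mu_f$. Now $\|\varepsilon_k\|\le\frac18\mu_fV_k$ and $\|\omega_{k+1}-\omega_k\|\le\frac54\alpha L_fV_k$, so $V_{k+1}\le\max\{\rho_1,\rho_2\}V_k$, where
\[
\rho_1=q+\tfrac18\alpha\mu_f,\qquad
\rho_2=1-\beta\mu_g+10\alpha\kappa H_vL_f/\mu_f\le1-\tfrac27\beta\mu_g .
\]
Using $q\le1$, $\mu_f\le2L_f$ and $\beta\mu_g<\frac14$, we obtain
\[
\rho_1^2\le1-\tfrac34\alpha\mu_f+\tfrac{17}{16}\alpha^2L_f^2,\qquad \rho_2^2\le1-\tfrac12\beta\mu_g .
\]
Both bounds are below $1$ by \eqref{equ:three}. They are also below the corresponding radicands in \eqref{equ:old_rate}, because $\frac{17}{16}L_f^2<6\Lambda$. Hence the estimates in (a) hold with this $\gamma$ and with the rate $\max\{\rho_1,\rho_2\}<1$, which satisfies \eqref{equ:old_rate}.
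\end{remark}

\section{Conclusion}
The linear convergence theorem of \citet{li2024} follows from the contraction of a gradient step, the Lipschitz continuity of the lower-level minimizer, and the triangle inequality. Once the lower-level error is weighted by $2H_v/\mu_f$, the larger of the two errors shrinks by a fixed factor at every iteration. The same argument improves the rate and replaces the condition on $\alpha/\beta^2$ by a condition on $\alpha/\beta$.

\begin{thebibliography}{10}

\bibitem[Bertsekas and Tsitsiklis(1989)]{bertsekas1989}
Dimitri P. Bertsekas and John N. Tsitsiklis.
\newblock \emph{Parallel and Distributed Computation: Numerical Methods}.
\newblock Prentice Hall, 1989.

\bibitem[Carnevale et~al.(2026)]{carnevale2026}
Guido Carnevale, Nicola Bastianello, Luca Schenato, Giuseppe Notarstefano, and Ruggero Carli.
\newblock Timescale separation through the lens of operator theory.
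\newblock \emph{arXiv:2608.02443}, 2026.

\bibitem[Chen et~al.(2022)]{chen2022}
Tianyi Chen, Yuejiao Sun, Quan Xiao, and Wotao Yin.
\newblock A single-timescale method for stochastic bilevel optimization.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, pages 2466--2488, 2022.

\bibitem[Cothren et~al.(2023)]{cothren2023}
Liliaokeawawa Cothren, Francesco Bullo, and Emiliano Dall'Anese.
\newblock Online feedback optimization and singular perturbation via contraction theory.
\newblock \emph{arXiv:2310.07966}, 2023.

\bibitem[Dagr\'eou et~al.(2022)]{dagreou2022}
Mathieu Dagr\'eou, Pierre Ablin, Samuel Vaiter, and Thomas Moreau.
\newblock A framework for bilevel optimization that enables stochastic and global variance reduction algorithms.
\newblock \emph{arXiv:2201.13409}, 2022.

\bibitem[Du and Hu(2019)]{du2019}
Simon S. Du and Wei Hu.
\newblock Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity.
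\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2019. arXiv:1802.01504.

\bibitem[Ghadimi and Wang(2018)]{ghadimi2018}
Saeed Ghadimi and Mengdi Wang.
\newblock Approximation methods for bilevel programming.
\newblock \emph{arXiv:1802.02246}, 2018.

\bibitem[Hong et~al.(2023)]{hong2023}
Mingyi Hong, Hoi-To Wai, Zhaoran Wang, and Zhuoran Yang.
\newblock A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic.
\newblock \emph{SIAM Journal on Optimization}, 33(1):147--180, 2023.

\bibitem[Li et~al.(2024)]{li2024}
Jianhui Li, Shi Pu, Jianqi Chen, and Junfeng Wu.
\newblock Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem.
\newblock \emph{arXiv:2412.00659}, 2024.

\bibitem[Suonper\"a and Valkonen(2022)]{suonpera2022}
Ensio Suonper\"a and Tuomo Valkonen.
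\newblock Linearly convergent bilevel optimization with single-step inner methods.
\newblock \emph{arXiv:2205.04862}, 2022.

\end{thebibliography}

\end{document}
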